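# Dimension-Free Active Learning for Treatment Effect Estimation: A Metric Entropy Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering rules decide which treated and control units to label without reading any outcome, and they are justified by risk upper bounds for Lipschitz outcomes. We study how good such model-independent acquisition can be in an arbitrary metric space, with constants that do not depend on the dimension. With exact labels, its label complexity lies between the local and the global $L_2$ entropy of the Lipschitz class. With noise comparable to the outcome range, it matches the best adaptive rule within a universal factor at the same budget, up to a term that does not depend on the budget. With exact labels on $n$ covariate values, it needs at most $O(\log\log n)$ times the labels of the best adaptive rule, and this is tight up to a factor $\log\log\log n$. On a $d$-dimensional pool with perfect overlap, covering needs more than $2^{d-1}$ labels, the best model-independent rule needs $\Theta(\log d)$, and an adaptive rule needs only $O(\log\log d)$. The main tool is a max-stable transform that turns rare large errors into typical ones while preserving Lipschitz continuity.

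## 1 Introduction

In many observational studies the covariates and treatments are already on record, while each outcome requires a costly follow-up. The analyst must then choose a set $S$ of at most $B$ units to label, together with an estimator $\hat\tau_S$ of the treatment effect:

$$\min_{\text{rules with }|S|\le B}\ \ \max_{\text{Lipschitz outcomes}}\ \mathbb E\,\epsilon_{\rm PEHE}(\hat\tau_S).\tag{1}$$

Existing rules fall into two families. *Adaptive* rules such as Causal-BALD (Jesson et al., 2021) use the labels seen so far. *Model-independent* rules use only covariates and treatments. Building on core-sets (Sener & Savarese, 2018; Qin et al., 2021), Wen et al. (2025) bound the risk in terms of factual and counterfactual covering radii, under Lipschitz assumptions and zero training loss. From this bound they derive the model-independent rule FCCM.

An upper bound leaves two questions open. Do covering radii measure the difficulty of Eq. (1)? And how much is lost by never reading a label? On a cube of fixed dimension, covering gives the right rate and adaptivity does not improve it (Castro et al., 2005). Such statements hide constants that depend on the dimension, whereas the benchmarks of Wen et al. have up to 784 covariates.

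**Contribution.** We address both questions with no assumption on dimension or overlap.

1. With exact labels, the cost of model-independent acquisition is governed by metric entropy (Theorem 3.3).
2. With noisy labels, the price of model independence depends only on the signal-to-noise ratio, apart from an additive pool term. With exact labels it is at most a factor $O(\log\log n)$ in the budget (Theorem 3.4).
3. The last bound is nearly attained. Even for Lipschitz outcomes, adaptive rules can need exponentially fewer labels than all model-independent rules, which can in turn need doubly exponentially fewer than covering (Theorem 5.1).

## 2 Preliminaries

**Treatment effect estimation.** The covariate space $(\mathcal X,\mathrm{dist})$ is any metric space with $n\ge16$ points. The target population is a known distribution $\nu$ on $\mathcal X$, and $\|\cdot\|$ is the $L_2(\nu)$ norm. The pool consists of finitely many units $(x_i,t_i)$, split by treatment into nonempty groups $\mathcal D_0$ and $\mathcal D_1$. Units may share a covariate value. Let $f_t(x)=\mathbb E[Y^t\mid x]$ and $\tau=f_1-f_0$.

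**Assumption 2.1** (Unconfounded Labels). Unit $i$ has the single label $y_i=f_{t_i}(x_i)+\sigma\xi_i$, where $\sigma\ge0$ and the $\xi_i$ are independent standard Gaussians.

**Assumption 2.2** (Lipschitz Continuity). Both $f_0$ and $f_1$ belong to the class $\mathcal F$ of 1-Lipschitz functions $\mathcal X\to[-M,M]$.

The case $\sigma=0$ is the counterpart of the zero-loss regime of the core-set literature.

**Integrating active learning.** A rule labels at most $B\ge1$ units, one after another, and outputs $\hat\tau$. It may be randomized. It is *model-independent* if the labeled set is chosen before any label is read.

**Definition 2.3.** Let $\epsilon_{\rm PEHE}(\hat\tau)=\|\hat\tau-\tau\|^2$. We write $R(B)$ for the infimum over all rules of $\sup_{f_0,f_1\in\mathcal F}\mathbb E\,\epsilon_{\rm PEHE}$, and $R_{\rm ind}(B)$ for the infimum over model-independent rules.

Throughout, $C$ denotes a universal constant whose value may change.

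**Related work.** Appendix B discusses earlier results and credits the tools that we borrow.

## 3 Bounds: A Metric Entropy Perspective

The first quantity in our bounds records how well the entire pool covers the target from both groups.

**Definition 3.1.** Let $\mathrm{dist}_{t,k}(x)$ be the distance from $x$ to its $k$-th nearest unit of $\mathcal D_t$. The *pool term* is $\Phi=\|\rho_0\|^2+\|\rho_1\|^2$, where

$$\rho_t(x)^2=\min\Big\{M^2,\ \min_{1\le k\le|\mathcal D_t|}\big(\mathrm{dist}_{t,k}(x)^2+\sigma^2/k\big)\Big\}.$$

The functions $\pm\min\{M,\mathrm{dist}_{t,1}\}$ lie in $\mathcal F$ and vanish on $\mathcal D_t$, so no rule can tell them apart. Hence

$$R(B)\ge\|\min\{M,\mathrm{dist}_{t,1}\}\|^2\qquad(t=0,1).\tag{2}$$

For $\sigma=0$ this gives $\Phi\le2R(B)$, so the pool term is an error that no budget removes.

**Definition 3.2.** For a set $A$ of units, let $\mathcal F_A$ consist of the functions in $\mathcal F$ that vanish at their covariates. Let $H_A(\delta)$ be the logarithm of the largest size of a subset of $\mathcal F_A$ with pairwise $\|\cdot\|$-distances at least $\delta$. The *entropy* is $H=H_\varnothing$.

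**Theorem 3.3.** *Let $\sigma=0$ and $\delta>0$.*

*(a) If $A_t\subseteq\mathcal D_t$ and $B\ge\sum_t\big(|A_t|+CH_{A_t}(\delta)\big)$, then $R_{\rm ind}(B)\le C(\delta^2+\Phi)$. In particular, $O(H(\delta))$ labels suffice.*

*(b) If $R_{\rm ind}(B)<\delta^2/512$, then $B\ge\frac17\big(H(\delta)-H(2\delta)\big)$.*

The proof is in Appendix A.1. The two label counts agree up to a constant under the usual richness condition that $H(\delta)/H(2\delta)$ stays bounded away from 1 (Yang & Barron, 1999). Covering is an extreme case of (a): if $A_t$ covers $\mathcal X$ within a radius below $\delta/2$, then $H_{A_t}(\delta)=0$.

The next theorem compares model-independent rules with all adaptive ones. It needs no richness condition.

**Theorem 3.4.** *For every metric space, pool, target and budget:*

*(a) If $\sigma>0$, then*

$$R_{\rm ind}(B)\le C\big[(1+M^2/\sigma^2)R(B)+\Phi\big],\qquad R_{\rm ind}\big(CB\log^2(2+M/\sigma)\big)\le C\big[R(B)+\Phi\big].$$

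*(b) If $\sigma=0$, then $R_{\rm ind}(CB\log\log n)\le C\,R(B)$.*

**Corollary 3.5.** *Suppose that $M\le\sigma$, and that every covariate value occurring in a group occurs there at least $B$ times. Then $R(B)\le R_{\rm ind}(B)\le C\,R(B)$.*

The proofs are in Appendices A.2 and A.3.

## 4 Methodologies

It suffices to treat one group at a time. Setting $f_{1-t}=0$ and simulating that group's labels turns a rule for $\tau$ into a rule for $f_t$ with no larger budget or risk. Conversely, rules for $f_0$ and $f_1$ combine into a rule for $\tau$ with at most twice the sum of their risks. We therefore fix $t$ and write $f=f_t$ and $\rho=\rho_t$. We also fix

$$\eta=1/800,\qquad a=\sqrt\eta/2 .$$

### 4.1 Max-Stable Flattening

A random sample whose size is proportional to the entropy determines a function on most of the space. It need not control the squared error, which may sit on a small set that the sample misses. Lipschitz functions, however, are closed under maxima. We can therefore superimpose independent copies of the error until its rare large values become typical.

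**Definition 4.1.** Let $e:\mathcal X\to[0,\infty)$ be a bounded random 2-Lipschitz function, and let $r(x)=(\mathbb E\,e(x)^2)^{1/2}$. Take independent copies $e_i$ and an independent unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Set

$$U=\sup_i\frac{e_i}{\sqrt{\Gamma_i}},\qquad W=\min\{U,r\}\,\mathbf 1\{\Gamma_1\ge\eta\},\qquad u=W/r,$$

with $u=0$ where $r=0$. A *description of $u$ at rate $I$* is a random function $g:\mathcal X\to[0,1]$ whose mutual information with $u$ is at most $I$.

By Minkowski's inequality $r$ is 2-Lipschitz. Thus $aW$ is 1-Lipschitz, and $0\le W\le r$.

For a coupling $(e,e')$ of two copies of $e$, define its *discrepancy* on $\{r>0\}$ by $\Delta(x)=\mathbb E(e(x)-e'(x))^2/r(x)^2$. Build $(u,u')$ from independent copies of the pair, using the same Poisson process for both.

**Lemma 4.2.** *Wherever $r(x)>0$, we have $\ \Delta(x)/25-\eta\le\mathbb E|u(x)-u'(x)|\le\sqrt{\Delta(x)}$.*

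A squared error with arbitrary tails is thus controlled by the absolute difference of two bounded functions. Such differences generalize from a small sample.

**Lemma 4.3.** *Let $p$ be a distribution on $\{r>0\}$, and let $g$ be a description of $u$ at rate $I$ with $\mathbb E\int|u-g|\,dp\le\alpha$. Draw $m=\lfloor I/\eta^2\rfloor$ independent anchors $\mathbf x$ from $p$. Suppose that each value of $\mathbf x$ is assigned a coupling whose discrepancy satisfies $\Delta_{\mathbf x}(x)\le\kappa(x)$ at every anchor $x$, for a fixed function $\kappa\ge0$. Then*

$$\mathbb E\int\Delta_{\mathbf x}\,dp\le25\Big(3\eta+4\alpha+\int\sqrt\kappa\,dp\Big).$$

### 4.2 Residual Variance Halving

Let $f$ be drawn from a prior on $\mathcal F$. For a fixed set $S\subseteq\mathcal D_t$, let $\bar f$ be the posterior mean given the labels of $S$, and let $V(S)=\mathbb E\|f-\bar f\|^2$. Apply Definition 4.1 to each of $e=(f-\bar f)_+$ and $e=(f-\bar f)_-$. In both cases $r\le M$ and $\|r\|^2\le V(S)$.

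> **Algorithm 1** Residual Variance Halving
>
> **Input:** a prior, an initial set $S$, and a threshold $V_*$.
>
> While $V(S)>V_*$:
> 1. For each sign, partition $\{r>0\}$ into strata $L_j$ with rates $I_j$ as in Lemma 4.4.
> 2. Draw $\lfloor I_j/\eta^2\rfloor$ anchors from $L_j$ with probabilities proportional to $r^2\nu$.
> 3. Add to $S$ the units of $\mathcal D_t$ nearest to each anchor, keeping a draw that halves $V(S)$.
>
> **Output:** $S$.

No label is read, because $r$ and $V(S)$ are expectations under the prior.

**Lemma 4.4.** *Let $V=V(S)>0$ satisfy $V\ge4\|\rho\|^2/\eta^2$. Suppose that, for each sign, $\{r>0\}$ is partitioned into strata $L_j$, and there are descriptions $g_j$ of $u$ at rates $I_j$ such that*

$$\sum_j\mathbb E\int_{L_j}(u-g_j)^2r^2\,d\nu\le\eta^2V.\tag{3}$$

*Let $r_j=\min_{L_j}r$. Then some $S'\supseteq S$ has $V(S')\le V/2$ and*

$$|S'\setminus S|\le\sum_{\pm}\sum_j\frac{I_j}{\eta^2}\Big(1+\frac{4\sigma^2}{\eta^2r_j^2}\Big).\tag{4}$$

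The prior is removed by duality.

**Lemma 4.5.** *Suppose that every prior on $\mathcal F$ admits a set $S$ with $|S|\le B'$ and $V(S)\le V_*$. Then the model-independent minimax risk for $f$ with $B'$ labels is at most $V_*$.*

The four lemmas are proved in Appendix A.4.

**Discussions:** It remains to supply the descriptions. For Theorem 3.3 they come from nets of $\mathcal F$. For Theorem 3.4(a) they come from the competing adaptive rule: if it can learn $W$ from few noisy labels, then its output describes $u$ at a low rate.

## 5 Separations

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carry the sup metric. Let $\mathcal X$ be its regular grid with $N\ge6$ points per axis, and let $\nu$ be uniform. Place one treated and one control unit at each grid point, and take $M=1$ and $\sigma=0$. Overlap is perfect and $\Phi=0$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every $d\ge4$, one can choose $N$ with $\log\log n\le C_\varepsilon\log d$ such that:*

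*(a) Every deterministic acquisition rule with $B\le2^{d-1}$ has worst-case risk at least $1/2$, and every set of that size has covering radius at least 1.*

*(b) $R_{\rm ind}(B)\ge1/128$ for $B<\frac17\log d$, whereas $R_{\rm ind}(C_\varepsilon\log d)\le\varepsilon^2$.*

*(c) $R(C_\varepsilon\log\log d)\le\varepsilon^2$.*

The proof is in Appendix A.5. By (a) and (b), covering radii cannot characterize Eq. (1) up to universal constants. By (b) and (c), the factor $\log\log n$ in Theorem 3.4(b) cannot be replaced by $o(\log\log n/\log\log\log n)$, whatever constant is allowed in the risk.

## 6 Conclusion

For Lipschitz outcomes, model-independent acquisition is close to optimal in every metric space, in the sense of Theorem 3.4. In high dimension, however, it may have to be randomized, and the quantity that governs its cost with exact labels is the entropy of the outcome class.

## Limitation

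The model-independent rules come from a minimax theorem and are not claimed to be computationally efficient. They use $\nu$, $M$, $\sigma$ and the Lipschitz constant, and the universal constants are large. With noise, we do not know whether $\Phi$ can be dropped for every finite pool. The pools of Theorem 5.1 are exponentially large in $d$.

## A Theory

All proofs concern one group, as explained in Section 4. "Clipping" means projecting onto $[0,1]$.

### A.1 Proof of Theorem 3.3

**Part (a).** Fix a prior and start Algorithm 1 from $A=A_t$. Let $E(s)$ be the logarithm of the largest size of an $s$-separated subset of $\{h\in\mathcal F_A:\|h\|\le s/\eta\}$. Shrinking such a set toward 0 shows that $E$ is non-increasing.

*One stage.* Labels are exact, so $r$ vanishes on $A$. Thus $aW\in\mathcal F_A$ and $\|aW\|\le a\sqrt V$. Put $s=a\eta\sqrt V$, and take a maximal $s$-separated set as in the definition of $E(s)$. Its element $h$ nearest to $aW$ is within $s$ of $aW$.

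Let $g$ be $h/(ar)$, clipped. This is a description at rate $E(s)$, and

$$\int(u-g)^2r^2\,d\nu\le s^2/a^2=\eta^2V.$$

Lemma 4.4, with a single stratum, halves $V$ using at most $2E(a\eta\sqrt V)/\eta^2$ labels.

*All stages.* Stop at $V_*=\max\{(4\delta/(a\eta))^2,\ 4\|\rho\|^2/\eta^2\}$, and let $q=16/\eta$. Count the stages backward from the last. By monotonicity of $E$, the number of added labels is at most

$$C\sum_{k\ge0}E(4\delta\,2^{k/2})\le C\sum_{k\ge0}E(4\delta q^k).$$

Only finitely many terms are nonzero. For each of them take a set $\mathcal Q_k$ attaining $E(4\delta q^k)$, and form all sums $\sum_k2^{-k-1}h_k$ with $h_k\in\mathcal Q_k$. These lie in $\mathcal F_A$. If $k$ is the largest index at which two choices differ, the distance between their sums is at least

$$2\delta(q/2)^k\Big(1-\frac2\eta\sum_{i\ge1}(2/q)^i\Big)\ge\delta.$$

Hence $\sum_kE(4\delta q^k)\le H_A(\delta)$, and Lemma 4.5 gives (a).

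**Part (b).** A maximal $2\delta$-separated subset of $\mathcal F$ is a $2\delta$-net. So some ball of radius $2\delta$, centered at $h_0\in\mathcal F$, contains at least $e^{H(\delta)-H(2\delta)}$ elements $h$ of a $\delta$-separated set. The functions $(h-h_0)/2$ lie in $\mathcal F$, are $\delta/2$-separated, and have norm at most $\delta$. Apply the next lemma with $s=\delta/2$. ∎

**Lemma A.1.** *Let $\sigma=0$, and let $\mathcal Q\subset\mathcal F$ be $s$-separated with all norms at most $2s$. If a model-independent rule with $B$ labels has worst-case risk at most $s^2/128$, then $\log|\mathcal Q|\le7B$.*

*Proof.* Choose $\omega\in(0,s]$ so small that $[-\omega,\omega]^{\mathcal X}\subset\mathcal F$, and let $Z_0$ be uniform on this cube. Define $Z_k=h_k+Z_{k-1}/16$, where the $h_k$ are independent and uniform on $\mathcal Q$. By induction, $Z_k/2\in\mathcal F$ and $\|Z_k\|\le4s$.

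Fix a set $S$ of at most $B$ covariate values, and let $\mathfrak h_k$ be the differential entropy of $Z_k|_S$. Then

$$I(h_k;Z_k|_S)=\mathfrak h_k-\mathfrak h_{k-1}+|S|\log16,\qquad\mathfrak h_k-\mathfrak h_0\le B\log(2M/\omega).$$

The average of this information over $k=1,\dots,T$ is at most $B\log16+o(1)$ as $T\to\infty$, uniformly in $S$.

Draw $k$ uniformly, reveal it, and run the rule on $f=Z_k/2$. Its labeled set is independent of $f$. By Markov's inequality, $\|\hat f-f\|<s/8$ with probability at least $1/2$. In that case $\|2\hat f-h_k\|<s/2$, which identifies $h_k$. Fano's inequality and $T\to\infty$ give $\frac12\log|\mathcal Q|\le B\log16+\log2$. ∎

### A.2 Proof of Theorem 3.4(a) and Corollary 3.5

Fix an adaptive rule with $B$ labels and worst-case risk at most $\varepsilon^2$. Fix a prior, and run Algorithm 1 from $S=\varnothing$ with

$$V_*=\max\{K\varepsilon^2,\ 4\|\rho\|^2/\eta^2\},\qquad K\ge12/\eta^3.$$

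Consider one stage and one sign. Put $s^2=3\varepsilon^2/(\eta^2V)$, so that $s\le a$.

*Strata.* Use the nonempty sets $L_j=\{2^j\le r<2^{j+1}\}$, and define

$$\varphi_j=\min\{r,\ 2(r-2^{j-1})_+,\ (2^{j+2}-r)_+\}.$$

This function is 4-Lipschitz, equals $r$ on $L_j$, and vanishes unless $2^{j-1}<r<2^{j+2}$. The supports are therefore disjoint within each residue class of $j$ modulo 3.

For each class, take independent copies $W_j$ of $W$ and run the adaptive rule on

$$F=s\max_j\min\{W_j,\varphi_j\}.$$

This is a thought experiment and uses no real labels. We have $F\in\mathcal F$, and $F=sW_j$ on $L_j$. Let $g_j$ be the output divided by $sr$, clipped. It is jointly distributed with the copy $W_j/r$ of $u$. Summed over the three classes, the left side of Eq. (3) is at most $3\varepsilon^2/s^2=\eta^2V$.

*Rates.* Let $n_j$ be the expected number of labels requested in the support of $\varphi_j$, so that $\sum_jn_j\le3B$. Condition on the rule's random seed and on the other copies. These are independent of $W_j$, so conditioning cannot decrease the information between $W_j$ and the output.

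A label outside the support of $\varphi_j$ then adds no information about $W_j$. A label inside it is one use of a Gaussian channel with amplitude at most $s2^{j+2}$. By the chain rule, we may take

$$I_j=\tfrac12n_j\log(1+16s^24^j/\sigma^2).$$

*Counting labels.* We have $2^j\le r_j\le M$ and $\log(1+z)\le z$. So the right side of Eq. (4) is at most

$$CB\Big[\frac{\varepsilon^2}{V}+\log\Big(1+\frac{C\varepsilon^2M^2}{V\sigma^2}\Big)\Big].$$

Since $V$ at least halves at each stage, the total is at most

$$CB\sum_{k\ge0}\Big[\frac{2^{-k}}K+\log\Big(1+\frac{C2^{-k}M^2}{K\sigma^2}\Big)\Big].$$

For $K=12/\eta^3$ this is at most $CB\log^2(2+M/\sigma)$. For $K$ a large universal multiple of $1+M^2/\sigma^2$ it is at most $B/2$. Apply Lemma 4.5, combine the two groups, and let $\varepsilon^2$ decrease to $R(B)$. This proves both inequalities.

For the corollary, taking $k=B$ in Definition 3.1 gives

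$$\rho_t^2\le\min\{M,\mathrm{dist}_{t,1}\}^2+\min\{M^2,\sigma^2/B\}.$$

The first term is handled by Eq. (2). For the second, consider the constant functions $\pm\frac12\min\{M,\sigma/\sqrt B\}$. Under any rule their transcripts have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point bound gives $\min\{M^2,\sigma^2/B\}\le CR(B)$. Hence $\Phi\le CR(B)$. ∎

### A.3 Proof of Theorem 3.4(b)

With exact labels, a random Lipschitz function will play the role of noise. Let $\bar d=\min\{\mathrm{dist},M\}$, with $\bar d(x,\varnothing)=M$.

**Lemma A.2.** *There are a finite family $\Psi$ of nonnegative functions and a number $1\le\Lambda\le C\log^3n$ such that:*

*(i) $\sum_\psi|\psi(x)-\psi(y)|\le\bar d(x,y)$ and $\sum_\psi\psi(x)\le M$ for all $x,y$.*

*(ii) Whenever $x\notin S\subset\mathcal X$, some $\psi\in\Psi$ vanishes on $S$ and has $\psi(x)\ge\bar d(x,S)/\Lambda$.*

*Proof.* Use the scales $\ell=M,M/2,\dots$, down to the first one below all positive values of $\bar d$. Let $d_\ell$ be the shortest-path pseudometric obtained from $\bar d$ by giving length zero to pairs with $\bar d\le\ell/(4n)$. Then $\bar d-\ell/4\le d_\ell\le\bar d$.

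Every $n$-point pseudometric has a random partition into cells of diameter at most $\ell/2$, in which each point is at distance at least $\ell/(C\log n)$ from the complement of its cell with probability at least $1/2$ (Bartal, 1996). By a union bound, we can fix $O(\log n)$ partitions for $d_\ell$ so that every point has this property in one of them.

For every scale and every cell $Q$, include $\psi=\min\{\ell,d_\ell(\cdot,\mathcal X\setminus Q)\}$. One partition contributes at most $2\min\{\ell,d_\ell(x,y)\}$ to the first sum in (i), and this is zero when $\ell\ge4n\bar d(x,y)$. That sum is therefore at most $C\bar d(x,y)\log^2n$. The second sum is at most $CM\log n$. Dividing all functions by $C\log^2n$ gives (i).

For (ii), take the scale with $\ell\le\bar d(x,S)<2\ell$ and a partition that pads $x$. The cell of $x$ has $\bar d$-diameter at most $3\ell/4$, so it misses $S$. ∎

Fix an adaptive rule with $B$ labels and worst-case risk at most $\varepsilon^2$. Let the coefficients $c_\psi$ be independent and uniform on $[-1,1]$.

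We use the following fact twice. Given the seed, the event that a particular sequence of points has been queried, and the answers on that event, do not involve the coefficients of functions vanishing at those points. Given the transcript, these coefficients therefore remain uniform and independent of everything else.

*Step 1: a coarse cover.* Run the rule on $\sum_\psi c_\psi\psi\in\mathcal F$. If it labels $S$, then by (ii) the posterior variance at $x$ is at least $\bar d(x,S)^2/(3\Lambda^2)$. So some $A\subseteq\mathcal D_t$ has $|A|\le B$ and $\|\bar d(\cdot,A)\|\le2\Lambda\varepsilon$.

*Step 2: the remaining entropy.* Let $Z=(2\Lambda)^{-1}\sum c_\psi\psi$, summed over those $\psi$ that vanish on $A$. By (i), $|Z|\le\bar d(\cdot,A)/(2\Lambda)$, so $\|Z\|\le\varepsilon$.

Let $h$ be uniform on a largest $16\varepsilon$-separated subset of $\mathcal F_A$, and run the rule on $f=h/2+Z\in\mathcal F_A$. With probability at least $8/9$ we have $\|\hat f-h/2\|<4\varepsilon$, which identifies $h$.

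Consider a query at $x$, and let $S$ consist of $A$ and the earlier queries. If $x\in S$, the answer is known. Otherwise it lies in an interval of length $2\bar d(x,S)$ determined by the past. Given also $h$ and all coefficients but the one supplied by (ii), it is uniform on an interval of length at least $\bar d(x,S)/\Lambda^2$.

Each label thus carries at most $\log(2\Lambda^2)$ nats about $h$. Fano's inequality gives $H_A(16\varepsilon)\le CB\log\log n$. Now apply Theorem 3.3(a) and $\Phi\le2R(B)$, and let $\varepsilon^2$ decrease to $R(B)$. ∎

### A.4 Proofs of Lemmas 4.2–4.5

**Proof of Lemma 4.2.** Fix $x$ and let $s=\mathbb E|e^2-e'^2|/(2r^2)\in[0,1]$. Then $\mathbb E\max\{e,e'\}^2=(1+s)r^2$. Nonnegativity gives $s\ge\Delta/2$, and Cauchy–Schwarz gives $s\le\sqrt\Delta$.

The void probabilities of the marked Poisson process are

$$\mathbb P(U\le zr)=\exp(-1/z^2),\qquad\mathbb P(\max\{U,U'\}\le zr)=\exp(-(1+s)/z^2).$$

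The variables $U$ and $U'$ have the same law, and $|v-w|=2\max\{v,w\}-v-w$. Therefore

$$\mathbb E\big|\min\{U/r,1\}-\min\{U'/r,1\}\big|=2\int_0^1\exp(-1/z^2)\big(1-\exp(-s/z^2)\big)\,dz.$$

This is at most $s$, because $z^{-2}\exp(-1/z^2)\le1/2$. It is at least $s\int_0^1\exp(-1/z^2)\,dz\ge0.08s\ge\Delta/25$, because $1-\exp(-s)\ge s/2$. Inserting the indicator of $\Gamma_1\ge\eta$ lowers the expectation by an amount between 0 and $\eta$. ∎

**Proof of Lemma 4.3.** Given $\mathbf x$, build $(u,u')$ from its coupling. Pass $u$ and $u'$ independently through the conditional law of $g$ given $u$, obtaining $g$ and $g'$.

The marginals of the coupling do not depend on $\mathbf x$. So each of the pairs $(u,g)$ and $(u',g')$ is independent of $\mathbf x$. Also, by data processing and the product form of the channel,

$$I(\mathbf x;g,g')\le I(u,u';g,g')\le2I.$$

Suppose $m\ge1$, and let $\hat p$ be the empirical distribution of the anchors. For a $[0,1]$-valued loss and a hypothesis having mutual information $I'$ with an i.i.d. sample of size $m$, the expected generalization gap is at most $\sqrt{I'/(2m)}$ (Xu & Raginsky, 2017). Since $m\ge I/(2\eta^2)$,

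$$\mathbb E\int|g-g'|\,dp\le\mathbb E\int|g-g'|\,d\hat p+2\eta.$$

By independence, replacing $g$ by $u$, or $g'$ by $u'$, costs at most $\alpha$ under either measure. With the upper bound of Lemma 4.2, this gives

$$\mathbb E\int|u-u'|\,dp\le\int\sqrt\kappa\,dp+4\alpha+2\eta.\tag{5}$$

If $m=0$, then $I<\eta^2$. Let $\tilde g$ be a copy of $g$ independent of everything else. Pinsker's inequality gives $\mathbb E\int|u-\tilde g|\,dp\le\alpha+\eta$, and likewise for $u'$. So Eq. (5) still holds.

The lower bound of Lemma 4.2 finishes the proof. ∎

**Proof of Lemma 4.4.** Fix a sign, and let $\mu=r^2\nu/V$, a measure of mass at most 1. In each stratum of positive mass, draw $\lfloor I_j/\eta^2\rfloor$ anchors from the normalized restriction of $\mu$.

Let $k_j=1+\lfloor4\sigma^2/(\eta^2r_j^2)\rfloor$, and let $k(x)$ attain the inner minimum in Definition 3.1. For an anchor $x\in L_j$, add its $\min\{k(x),k_j\}$ nearest units. This respects Eq. (4).

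Estimate $f(x)$ by the average of these labels, or by 0 if $\rho(x)=M$. The mean squared error is at most $\rho(x)^2+\sigma^2/k_j$. Subtracting $\bar f(x)$ and taking the positive or negative part estimates $e(x)$ with no larger error. This remains true if some of these units were already in $S$.

Couple $e$ with a conditionally independent copy given the labels of $S$ and of the units added for this stratum. Then $\Delta(x)r(x)^2$ is twice the expected posterior variance of $e(x)$. So at every anchor

$$\Delta(x)\le\kappa(x):=2\rho(x)^2/r(x)^2+\eta^2/2.$$

Our assumption on $V$ gives $\int\kappa\,d\mu\le\eta^2$, hence $\int\sqrt\kappa\,d\mu\le\eta$. Eq. (3) and Cauchy–Schwarz give $\sum_j\mathbb E\int_{L_j}|u-g_j|\,d\mu\le\eta$.

Applying Lemma 4.3 in each stratum and summing yields $\mathbb E\int\Delta\,d\mu\le200\eta=1/4$. Fix anchors for which $\int\Delta\,d\mu\le1/4$.

Let $S'$ contain $S$ and the units added for all strata and both signs. More labels only decrease expected posterior variances. So given $S'$, each of $(f-\bar f)_\pm$ has integrated expected posterior variance at most $V/8$. Their difference is $f-\bar f$, so $V(S')\le2(V/8+V/8)=V/2$. ∎

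**Proof of Lemma 4.5.** Consider finite mixtures of pairs consisting of a set with $|S|\le B'$ and a bounded continuous estimator. Their risk functions form a convex set of continuous functions on the compact set $\mathcal F$.

Priors form a weakly compact convex set, and the Bayes risk is bilinear and separately continuous. By the minimax theorem (Sion, 1958), the infimum over mixtures commutes with the supremum over priors. For each prior, bounded continuous estimators approximate the posterior mean in $L_2$. The common value is therefore at most $V_*$. ∎

### A.5 Proof of Theorem 5.1

**Lower bounds.** An open ball of radius 1 has mass at most $(1/\pi+1/N)^d\le2^{-d}$. So if $|S|\le2^{d-1}$, at least half the mass is at distance at least 1 from $S$.

Let $S$ be the set that a deterministic rule labels when both outcome functions are zero. The rule sees the same labels for $f=\pm\min\{1,\mathrm{dist}(\cdot,S)\}$, which proves (a).

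The functions $\cos x_1,\dots,\cos x_d$ lie in $\mathcal F$, have norm $1/\sqrt2$, and are at pairwise distance 1. Lemma A.1 gives the lower bound in (b).

**Upper bounds.** Fix a small $\gamma>0$. Extend $f$ to a 1-Lipschitz function $\mathbb T\to[-1,1]$, so that $\sum_i|\partial_if|\le1$ almost everywhere. Below, norms refer to the uniform distribution on $\mathbb T$. Let $P_s$ multiply the Fourier coefficient at frequency $w\in\mathbb Z^d$ by $e^{-s|w|^2}$. We use hypercontractivity on the circle (Weissler, 1980), which tensorizes: $\|P_sg\|_2\le\|g\|_{1+e^{-2s}}$.

*Step 1: few coordinates matter.* Let $q=1+e^{-2\gamma}$, and define $\beta$ by $\beta^{2/q-1}=\gamma^2$. For $0<\delta\le\sqrt\gamma$, put

$$f_\delta=P_{\delta^2}f,\qquad\pi_i=\mathbb P(|\partial_if_\delta|>\gamma),\qquad J^*=\{i:\pi_i\ge\beta\}.$$

Since $f_\delta$ is 1-Lipschitz, $\sum_i\pi_i\le1/\gamma$ and $|J^*|\le1/(\beta\gamma)$.

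Let $f^*$ be the conditional expectation of $P_\gamma f_\delta$ given the coordinates in $J^*$. It is 1-Lipschitz and bounded by 1. Parseval's identity gives $\|f-P_\gamma f_\delta\|^2\le2\gamma$. Splitting each derivative according to whether its magnitude exceeds $\gamma$, we also get

$$\|P_\gamma f_\delta-f^*\|^2\le\sum_{i\notin J^*}\|P_\gamma\partial_if_\delta\|^2\le2\gamma+2\sum_{i\notin J^*}\pi_i^{2/q}\le4\gamma.$$

Thus $\|f-f^*\|^2\le12\gamma$.

*Step 2: label differences measure the gradient.* For $v\in[0,1]^d$, let

$$D_\delta(x,v)=\frac{f(x+\delta v)-f(x)}\delta-\langle v,\nabla f_\delta(x)\rangle.$$

Its Fourier multiplier is $(e^{\mathrm i\delta\langle w,v\rangle}-1)/\delta-\mathrm i\langle w,v\rangle e^{-\delta^2|w|^2}$. This has modulus at most $3d|w|\min\{\delta|w|,(\delta|w|)^{-1}\}$, by Taylor's theorem when $\delta|w|\le1$ and by the triangle inequality otherwise. Summing over dyadic $\delta$ gives

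$$\sum_\delta\|D_\delta(\cdot,v)\|^2\le24d^2.\tag{6}$$

The rule draws $\delta$ once, uniformly from the first $T$ dyadic scales below $\sqrt\gamma$, with $T$ fixed in Step 3. Put $\zeta=\gamma/(32d^2)$. Take the least $N\ge6$ such that $2\pi/(N\delta)\le\zeta/2$ at all these scales. Labeling the nearest grid points then measures $\langle v,\nabla f_\delta(x)\rangle$ within $\zeta$, whenever $|D_\delta(x,v)|\le\zeta/2$.

*Step 3: finding the coordinates.* Let $\ell=\lceil\log_2\log_2d\rceil+1$ and $b_k=2^{2^k+1}$. Then $b_k\le2d^2$ for $k<\ell$, and

$$b_0\cdots b_{k-1}=2^{k-2}b_k,\qquad b_0\cdots b_{\ell-1}\ge4d.$$

A *trial* draws a uniform $x\in\mathbb T$ and a set $J_0$ containing each coordinate independently with probability $\theta=\gamma/512$. For $k=0,\dots,\ell-1$, it does the following.

1. Draw a uniformly random map $\chi_k:[d]\to[b_k]$.
2. Obtain measurements $z$ and $z'$ in the directions $\mathbf 1_{J_k}$ and $\mathbf 1_{J_k}\chi_k/b_k$.
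3. Let $J_{k+1}$ consist of the $j\in J_k$ for which $\chi_k(j)$ is the integer nearest to $b_kz'/z$. If $z=0$, let it be empty.

The trial uses at most $2\ell+1$ labels. It reports a coordinate if $J_\ell$ is a singleton.

Fix $i$ and condition on $i\in J_0$. Let $J_k^i$ consist of the $j\in J_0$ that agree with $i$ under $\chi_0,\dots,\chi_{k-1}$. These sets are independent of $(x,\delta)$. For every $x$, the sum $\Sigma_k=\sum_{j\in J_k^i\setminus\{i\}}|\partial_jf_\delta(x)|$ has mean at most $\theta2^{2-k}/b_k$.

By Markov's inequality, $\Sigma_k\le\gamma/(16b_k)$ for all $k$, except with probability $128\theta/\gamma=1/4$. Also $J_\ell^i=\{i\}$, except with probability $1/4$.

Suppose that both events hold, that $|\partial_if_\delta(x)|>\gamma$, and that the $2\ell$ measurements defined by the sets $J_k^i$ are accurate within $\zeta$. If $J_k=J_k^i$, then $z$ and $z'$ are each within $\gamma/(8b_k)$ of the contribution of coordinate $i$. Hence

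$$\Big|\frac{z'}z-\frac{\chi_k(i)}{b_k}\Big|\le\frac{\gamma/(4b_k)}{7\gamma/8}<\frac1{2b_k},$$

so $J_{k+1}=J_{k+1}^i$. By induction the trial reports $i$.

Let $\mathrm{bad}_i(\delta)$ be the probability, given $\delta$ and $i\in J_0$, that one of these measurements is inaccurate. By Eq. (6),

$$\mathbb E_\delta\sum_i\mathrm{bad}_i(\delta)\le\frac{192\,\ell d^3}{T\zeta^2}.$$

Take the least $T$ that makes this at most $\beta\gamma/4$. It is polynomial in $d$, so $\log\log n\le C_\gamma\log d$.

With probability at least $1-\gamma$ over $\delta$, every $\mathrm{bad}_i(\delta)$ is at most $\beta/4$. A trial then reports any given $i\in J^*$ with probability at least $\theta(\beta/2-\beta/4)$. So $C_\gamma$ independent trials produce a set $\hat J$ of size at most $C_\gamma$, which contains $J^*$ with overall probability at least $1-2\gamma$.

*Step 4: estimation.* Partition $\mathbb T$ into $Q\le C_\gamma$ cells by cutting the coordinates in $\hat J$ into intervals of length at most $\sqrt\gamma$. Let $\tilde f$ be $f$ composed with rounding to the grid. Estimate its coefficients in the orthonormal system of normalized cell indicators by empirical means over $\lceil Q/\gamma\rceil$ fresh uniform points.

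The total variance is at most $\gamma$. The bias is always at most 1, and it is at most $\pi/N+\sqrt{12\gamma}+\sqrt\gamma$ when $J^*\subseteq\hat J$. Averaging the estimate over each grid cell gives a function on $\mathcal X$ with no larger error. Since $\pi/N\le\sqrt\gamma$, the risk is at most $C\gamma$, using $C_\gamma\log\log d$ labels.

Finally, Step 1 shows that every $f\in\mathcal F$ is within $C\sqrt\gamma$, in $L_2(\nu)$, of a bounded 1-Lipschitz function of at most $1/(\beta\gamma)$ coordinates. Such functions have a uniform $\sqrt\gamma$-net of size at most $C_\gamma d^{1/(\beta\gamma)}$. Hence $H(C\sqrt\gamma)\le C_\gamma\log d$, and Theorem 3.3(a) gives $R_{\rm ind}(C_\gamma\log d)\le C\gamma$.

Taking $\gamma$ to be a small multiple of $\varepsilon^2$ completes (b) and (c). ∎

## B Related Work

**Treatment effect estimation with active learning.** Qin et al. (2021) and Wen et al. (2025) give covering upper bounds, and Equilbey (2026) examines the assumptions behind core-set bounds. Minimax results are available for a fully labeled sample in fixed dimension (Gao & Han, 2020) and for budgeted experiments with linear effects (Gao et al., 2026). To our knowledge, no earlier result compares the two families of acquisition rules within a universal risk factor in arbitrary metric spaces.

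**Entropy and sampling.** Entropy governs noisy estimation (Yang & Barron, 1999). For a general bounded class, the standard sample bound is $H(\delta)M^2/\delta^2$ even with exact labels. Small-ball assumptions can remove the extra factor (Mendelson, 2015). Theorem 3.3 removes it for Lipschitz classes without such an assumption. Optimal weighted least squares attains Kolmogorov widths (Dolbeault & Cohen, 2022). In Section 5 these widths stay bounded below up to dimension $d/2$, because the $d$ cosines are orthogonal.

**The power of adaptivity.** Heinrich (2024) showed that adaptivity can help randomized algorithms on convex symmetric classes. Kunsch et al. (2024) obtained an exponential gap for linear measurements of the $\ell_1$ ball, and Krieg et al. (2024) bound the gain in general. Theorem 5.1 obtains such a gap from point labels of the full Lipschitz class.

**Borrowed tools.** The process $U$ is de Haan's (1984) representation. The role of $\mathbb E|e^2-e'^2|$ as a distance between max-stable variables is known (Stoev & Taqqu, 2005), and max-stability has been used in sketching (Andoni, 2017). Its use on posterior residuals for label acquisition appears to be new. Lemma A.1 combines the superposition of scales in Do Ba et al. (2010) with an entropy computation familiar from self-similar measures (Feng & Hu, 2009). In Appendix A.5, Step 1 follows the junta theorems of Friedgut (1998) and Austin (2016), Step 2 is an elementary estimate in the spirit of Dorronsoro (1985), and Step 3 adapts the search of Indyk et al. (2011).
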